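\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amsfonts}
\begin{document}
\begin{center}
{\LARGE\textbf{A Square-root Lower Bound for Leader-following Consensus with Switching Topologies under Measurement Noises}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask how accurately $n\ge3$ integrator agents can track a time-varying leader with known dynamics and unknown initial state, when they measure their neighbors' positions in unit white noise over a switching network. We construct a switching signal under which the leader is always globally reachable and the followers' graph is always balanced, and yet every protocol leaves some follower with $\limsup_{t\to\infty}tE|x_i(t)-x_0(t)|^2\ge\frac12\sqrt{n-1}$, for almost every initial state of the leader. The protocol may be nonlinear, randomized and designed for this signal. For the converse, suppose that the leader is always globally reachable, the dwell time is positive, the leader's velocity factor changes by a bounded ratio when time doubles, and the followers share a random seed. Then the constant $O(\sqrt{n\log n})$ is attainable when each follower knows only its own neighbors. The optimal order $O(\sqrt n)$ is attainable when it also knows its parent in a current spanning tree. Neither protocol needs balance.
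\end{abstract}

\bigskip
\noindent{\Large\textbf{1. Introduction}}
\smallskip

Agents that coordinate through noisy measurements must average the noise out while still reacting to one another. The usual remedy is a decreasing consensus gain \cite{HM,LZ}. Shang \cite{S} combined such gains with the distributed observer of Hong, Hu and Gao \cite{HHG} to follow a leader with velocity $g(t)v_0(t)$, where $g$ is known and $v_0$ is not measured. That paper gives sufficient conditions for mean square tracking under switching topologies, provided the leader is always globally reachable and the followers' digraph is balanced. The conditions force $g$ to be square integrable.

Later work has addressed the size of the error. Cheng et al.\ \cite{CW} obtain the rate $O(t^{-\beta})$ for leader-following with gains of order $t^{-\beta}$, $0<\beta<1$, on a fixed digraph. Chen et al.\ \cite{CY} bound the fastest rate of noisy average consensus under switching, optimizing over the gain. The dependence on network size is studied in \cite{BJ,Lin} for linear feedback on fixed lattices with persistent disturbances. These results concern prescribed classes of linear laws. They leave open what an arbitrary protocol can do, since an agent may also use its own motion to send messages, as in Witsenhausen's example \cite{W}. Limits for arbitrary nonlinear relays are known for a fixed cascade of Gaussian channels \cite{PW}.

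In this paper we find the worst-case order of the best possible error in the switching model of \cite{S}. Write the mean square error of the worst follower as $K/t$. We first give an example, satisfying the topological hypotheses of \cite[Theorem 2]{S}, in which every protocol has $K\ge\frac12\sqrt{n-1}$ for almost every initial state of the leader. Its dwell times tend to infinity, and every follower is always within three arcs of the leader. We then attain $K=O(\sqrt n)$ under every switching signal that has positive dwell time and keeps the leader globally reachable. This needs a doubling condition on $g$, a shared random seed, and knowledge of one's parent in a current spanning tree. Without the last item we attain $O(\sqrt{n\log n})$. We know of no earlier lower bound in this model that grows polynomially with $n$ and holds for all protocols.

The square root has a simple explanation. In the example, the followers take turns as the only link between the leader and a hub. A turn occupies about $1/n$ of the time. A follower that must stay within $\sqrt{K/t}$ of the leader can pass on only a fraction of about $K/n$ of what it learns during its turn. The hub's error is therefore about $n/(Kt)$ or more, which forces $K^2$ to be at least of order $n$.

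Several tools are borrowed. Lemma 1 is a white-noise form of an inequality of Barnes and \"Ozg\"ur \cite{BO} between Fisher information and mutual information; see also \cite{BG}. The protocol uses random binning \cite{SW} and sequential error recovery in the spirit of anytime coding \cite{SM}. Its last logarithmic factor is removed by reporting only unusual samples. Related selection rules appear in distributed correlation estimation \cite{HS} and in Gaussian postselection \cite{FC}.

Section 2 describes the model and the class of protocols. Section 3 proves the lower and upper bounds. Section 4 compares fixed and switching topologies on the example, and Section 5 lists what remains open.

\bigskip
\noindent{\Large\textbf{2. Problem formulation}}
\smallskip

Vertex $0$ is the leader and $1,\dots,n$ are the followers. An arc $(j,i)$ means that $i$ measures $j$. Let $\mathcal H=\{\overline{\mathcal G}_1,\dots,\overline{\mathcal G}_N\}$ be a family of digraphs on $\{0,\dots,n\}$. The topology at time $t$ is $\overline{\mathcal G}_{\sigma(t)}$, where $\sigma$ is deterministic, right-continuous and piecewise constant. We write $\mathcal N_i(t)$ for the set of agents that $i$ measures at time $t$. As in \cite{S}, vertex $0$ is \emph{globally reachable} if there is a directed path from it to every follower. The subgraph induced by the followers is \emph{balanced} if each of its vertices has equal in-degree and out-degree.

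The dynamics are
\begin{equation}
\dot x_i=u_i\quad(1\le i\le n),\qquad \dot x_0=g(t)v_0,\qquad \dot v_0=a_0(t),
\end{equation}
where $g>0$ and $a_0$ are known and piecewise continuous. The initial state $\theta=(\theta_1,\theta_2)=(x_0(0),v_0(0))$ is unknown. Follower $i$ observes
\begin{equation}
\mathrm dY_{ji}(t)=1_{[j\in\mathcal N_i(t)]}\big(x_j(t)\,\mathrm dt+\mathrm dW_{ji}(t)\big),\qquad Y_{ji}(0)=0,
\end{equation}
where the $W_{ji}$ are independent standard Brownian motions. The contribution of $a_0$ to $x_0$ is known and can be subtracted from all states. We therefore take
\[
x_0(t)=f_\theta(t):=\theta_1+\theta_2G(t),\qquad G(t)=\int_0^tg(s)\,\mathrm ds .
\]

The \emph{record} of follower $i$ at time $t$ consists of $\mathcal N_i(s)$ and all $Y_{ji}(s)$ for $s\le t$. The \emph{seed} is a random element that is known to all followers, is independent of the noises, and has a law not depending on $\theta$. A \emph{protocol} prescribes for each follower a continuous path, with $x_i(t)$ a measurable function of $t$, its record at time $t$ and the seed. The prescription does not involve $\theta$.

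We require the closed loop of every subnetwork to have a unique strong solution, in the following sense.

\smallskip
\noindent\textbf{(W)}\quad For every set $\mathcal U$ of followers and all $s<t$, the records of $\mathcal U$ at time $t$ are a measurable function, the same for all $\theta$, of the seed, their records at time $s$, the measurement increments on arcs entering $\mathcal U$ during $[s,t]$, and the noise increments on arcs inside $\mathcal U$ during $[s,t]$.

\smallskip
The \emph{error constant} of a protocol is
\begin{equation}
K(\theta)=\max_{1\le i\le n}\ \limsup_{t\to\infty}\ t\,E_\theta|x_i(t)-x_0(t)|^2 .
\end{equation}

\noindent\textbf{Remark 1.}\quad{\itshape Condition (W) holds for linear protocols with locally bounded gains, and for protocols that revise their planned motion only at discrete instants. No bound is placed on memory or control effort.}

\smallskip
\noindent\textbf{Remark 2.}\quad{\itshape A common noise intensity $\varsigma$ multiplies all our bounds by $\varsigma^2$. The protocol of \cite{S} uses two independent copies of each measurement. Their average is one measurement with half the variance, and their difference is independent noise that can be placed in the seed. Thus the lower bound applies to that setting with an extra factor $1/2$.}

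\bigskip
\noindent{\Large\textbf{3. Convergence analysis}}
\smallskip

The following assumptions will be used.\\
\textbf{(A1)}\quad Vertex $0$ is globally reachable in $\overline{\mathcal G}_{\sigma(t)}$ for all $t$.\\
\textbf{(A2)}\quad The gaps between switching instants have a positive lower bound.\\
\textbf{(A3)}\quad There is $\Lambda\ge1$ such that $g(s)\le\Lambda g(t)$ whenever $s,t\ge1$ and $\frac12\le s/t\le2$.\\
\textbf{(A4)}\quad A spanning tree rooted at $0$ is fixed in each digraph that occurs, and every follower knows its parent in the current tree.

\smallskip
\noindent\textbf{Remark 3.}\quad{\itshape Assumption (A3) admits every positive multiple of $(t+2)^b$, $b\in\mathbb R$. This includes the example in \cite{S} and the ordinary double integrator $g\equiv1$. Given (A1), Assumption (A4) can be met whenever the followers know the current digraph. The lower bound needs no assumption on $g$.}

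\bigskip
\noindent{\large\textbf{3.1. Lower bound}}
\smallskip

Let $n\ge3$ and $k=n-1$, and call follower $n$ the hub. For $1\le j\le k$, let $\overline{\mathcal G}_j$ have the arcs
\begin{equation}
(0,i)\quad(1\le i\le j),\qquad (i,n)\ \hbox{and}\ (n,i)\quad(j\le i\le k).\label{graphs}
\end{equation}
The followers' subgraph is undirected, hence balanced. Every follower is within three arcs of the leader. Put $\sigma=1$ on $[0,1)$. For each $T\in\{k^3,k^6,k^9,\dots\}$ put
\begin{equation}
t_0=\frac T{k^3},\qquad t_j=\frac{j^2}{k^2}\,T,\qquad \sigma(t)=j\ \hbox{ on }[t_{j-1},t_j)\quad(1\le j\le k).\label{signal}
\end{equation}
We call $[t_{j-1},t_j)$ the $j$th turn. Assumptions (A1) and (A2) hold, and the lengths of the turns tend to infinity with $T$.

The next lemma limits what a signal of small energy can reveal about a Gaussian variable.

\smallskip
\noindent\textbf{Lemma 1.}\quad{\itshape Let $W$ be a standard Brownian motion and $b$ a progressively measurable process for a filtration $(\mathcal F_u)_{s\le u\le t}$, and put $Y(u)=\int_s^ub(r)\,\mathrm dr+W(u)-W(s)$. Let $U$ and $\xi\sim N(0,\ell)$ be independent and $\mathcal F_s$-measurable. Then $\eta=E[\xi\,|\,U,Y]$ satisfies
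\[
E\eta^2\le\ell\,E\int_s^tb^2(u)\,\mathrm du .
\]}

\noindent\textbf{Proof.} We use the following consequence of Girsanov's theorem \cite[Proposition 1]{Le}: the law of a Brownian motion with an adapted drift $b$ has relative entropy at most $\frac12E\int b^2$ with respect to Wiener measure. Let $P$ be the law of $(U,\xi,Y)$, and let $Q$ be the product of the law of $U$, the law of $\xi$ and Wiener measure. Applying the inequality conditionally on $(U,\xi)$ gives $\mathrm{KL}(P\|Q)\le\frac12E\int b^2$.

Put $\Phi=(\eta\xi-\eta^2/2)/\ell$. Under $Q$, $\xi$ is independent of $\eta$, so $E_Qe^\Phi=1$. The variational inequality for relative entropy yields
\[
\frac{E\eta^2}{2\ell}=E_P\Phi\le\mathrm{KL}(P\|Q)+\log E_Qe^\Phi\le\frac12E\int_s^t b^2(u)\,\mathrm du.\qquad\Box
\]

\noindent\textbf{Theorem 1.}\quad{\itshape Let $n\ge3$, and let the topology be given by (\ref{graphs}) and (\ref{signal}). For all $g$ and $a_0$, every protocol, even one designed for this switching signal, satisfies
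\[
K(\theta)\ge\tfrac12\sqrt{n-1}\qquad\hbox{for Lebesgue almost every }\theta\in\mathbb R^2 .
\]}

\noindent\textbf{Proof.} Fix $C$ with $\frac23\le C<\frac12\sqrt k$ and a time $t_{\min}$. Consider the set of $\theta$ for which
\begin{equation}
t\,E_\theta|x_i(t)-x_0(t)|^2\le C\qquad\hbox{for all $i$ and all }t\ge t_{\min}.\label{hyp}
\end{equation}
By (W), the followers' states are functions of the measurements of the leader and of independent variables whose law does not involve $\theta$. On a bounded time interval the likelihood of those measurements is continuous in $\theta$. Hence the set (\ref{hyp}) is closed, by Fatou's lemma. Countably many such sets cover $\{K<\frac12\sqrt k\}$. By Fubini's theorem it suffices to fix $\theta_2$ and show that the corresponding section $\Theta\subset\mathbb R$ is null. After subtracting $\theta_2G$, we have $x_0\equiv\vartheta$, where $\vartheta=\theta_1$.

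\smallskip
\emph{Step 1: the information available to the hub.} Take $T$ in (\ref{signal}) with $t_0\ge t_{\min}$, and fix $\vartheta\in\Theta$. The score of all measurements of the leader up to time $T$ is
\[
S=\sum_{i=1}^k\int_0^T1_{[0\in\mathcal N_i(t)]}\,\mathrm dW_{0i}(t)=\xi_0+\sum_{j=1}^k\xi_j+\xi' .
\]
Here $\xi_0$ is the contribution of $[0,t_0]$, $\xi_j=W_{0j}(t_j)-W_{0j}(t_{j-1})$, and $\xi'$ collects the contributions of the arcs $(0,i)$ during the turns $j>i$. We have $ES^2\le kT$ and $E\xi_0^2\le kt_0=T/k^2$.

Let $\mathcal Y_0$ be generated by the seed and all noises up to $t_0$. For the $j$th turn, let $V_j$ denote the noise increments on the arcs inside $\{j+1,\dots,n\}$. Let $\mathcal Z_j$ be generated by the noise increments of that turn on all arcs ending in $\{j,\dots,n\}$. Put
\[
\widetilde Y_j(t)=\int_{t_{j-1}}^t(x_j(s)-\vartheta)\,\mathrm ds+W_{jn}(t)-W_{jn}(t_{j-1}),\qquad t_{j-1}\le t\le t_j,
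\]
and let $\mathcal Y_j$ be generated by $\mathcal Y_{j-1}$, $V_j$ and $\widetilde Y_j$.

During the $j$th turn, the only arc entering $\{j+1,\dots,n\}$ is $(j,n)$, and the only arc entering $\{j,\dots,n\}$ is $(0,j)$. Apply (W) to these two sets. By induction, the records of $j+1,\dots,n$ at time $t_j$ are $\mathcal Y_j$-measurable, and $\mathcal Y_j\subset\mathcal Y_{j-1}\vee\mathcal Z_j$. In particular, $x_n(T)$ is $\mathcal Y_k$-measurable.

Put $\eta_j=E[\xi_j|\mathcal Y_j]$. Since $\mathcal Y_0,\mathcal Z_1,\dots,\mathcal Z_k,\xi'$ are independent,
\[
E[\xi'|\mathcal Y_k]=0,\qquad E[\xi_j|\mathcal Y_k]=\eta_j,\qquad E[\eta_j|\mathcal Y_{j-1}]=0 .
\]
Thus $E[S|\mathcal Y_k]=\xi_0+\sum_j\eta_j$ is a sum of orthogonal terms.

\smallskip
\emph{Step 2: accurate tracking limits this information.} Clearly $E\eta_1^2\le t_1=T/k^2$. For $j\ge2$, apply Lemma 1 to $\xi_j$ and $\widetilde Y_j$, with $U$ consisting of $V_j$ and the variables generating $\mathcal Y_{j-1}$. The filtration is generated by the seed, the entire paths of all noises other than $W_{jn}$, and the past of $W_{jn}$. By (\ref{hyp}),
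\[
E\eta_j^2\le(t_j-t_{j-1})\,C\log\frac{t_j}{t_{j-1}}=\frac{2CT}{k^2}(2j-1)\log\frac j{j-1}\le\frac{2CT}{k^2}\Big(2+\frac1{2j(j-1)}\Big),
\]
where we used $\log\frac j{j-1}\le\frac12\big(\frac1j+\frac1{j-1}\big)$. Summing, and recalling that $C\ge\frac23$, we obtain
\begin{equation}
E\big(E[S|\mathcal Y_k]\big)^2\le\frac T{k^2}\Big(2+2C\big(2k-\tfrac32\big)\Big)\le\frac{4CT}k .\label{fisher}
\end{equation}

\emph{Step 3: a local Cram\'er--Rao argument.} Suppose that $\Theta$ has positive measure, and let $\vartheta_0$ be a density point. Fix $L>0$ and put $J=[\vartheta_0,\vartheta_0+L/\sqrt T]$. Let $X$ be the point of $J$ nearest to $x_n(T)$, and let $M(\vartheta)=E_\vartheta X$. The Cameron--Martin formula gives
\[
M(\vartheta+u)=E_\vartheta\big[X\exp(uS-\tfrac12u^2ES^2)\big].
\]
Hence $M$ is smooth and $M'(\vartheta)=E_\vartheta[(X-\vartheta)S]$. It follows that $|M'|\le L\sqrt k$ on $J$. On $J\cap\Theta$ we have $E_\vartheta(X-\vartheta)^2\le C/T$. Since $X$ is $\mathcal Y_k$-measurable, (\ref{fisher}) gives
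\[
|M'(\vartheta)|\le\frac{2C}{\sqrt k},\qquad |M(\vartheta)-\vartheta|\le\sqrt{C/T}\qquad(\vartheta\in J\cap\Theta).
\]
As $T\to\infty$, the measure of $J\setminus\Theta$ is $o(T^{-1/2})$. If $\vartheta_-$ and $\vartheta_+$ are the extreme points of $J\cap\Theta$, then
\[
L-2\sqrt C-o(1)\le\sqrt T\big(M(\vartheta_+)-M(\vartheta_-)\big)\le\frac{2C}{\sqrt k}L+o(1).
\]
Since $2C<\sqrt k$, this is impossible for large $L$. $\Box$

\smallskip
\noindent\textbf{Remark 4.}\quad{\itshape The proof uses the accuracy of each follower during its own turn. It therefore bounds the error of the worst follower, and makes no claim about errors averaged over followers or over time.}

\bigskip
\noindent{\large\textbf{3.2. Upper bounds}}
\smallskip

Assume (A1)--(A3). We describe two versions of one protocol. Version (i) uses no further information. Version (ii) uses (A4) and ignores all arcs outside the current tree, so in that version we regard every digraph as a tree.

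Below, $c$ denotes constants depending only on $\Lambda$. The construction uses $n$ only as an upper bound on the number of followers. We may therefore assume that $n$ exceeds a suitable $n_0(\Lambda)$.

The interval $I_m=[2^m,2^{m+1}]$ is called \emph{epoch} $m$. The phrase ``for large $m$'' allows a threshold depending on $n$, $g$, $\theta$ and $\sigma$. A \emph{line} is a function in the span of $1$ and $G$. Its \emph{coordinates} in epoch $m$ are $2^{m/2}f(2^m)$ and $2^{m/2}f(2^{m+1})$. Lines are monotone, so
\[
\|f\|_m:=2^{m/2}\max_{I_m}|f|
\]
is the maximum norm of the coordinates. Let $\mathcal L_m$ be the lattice of lines with integer coordinates. By (A3) and the identity
\[
f(t)=f(s)+\big(f(s')-f(s)\big)\frac{G(t)-G(s)}{G(s')-G(s)},
\]
there is $A=A(\Lambda)\ge2$ such that, for $m\ge2$,
\begin{align}
&A^{-1}\|f\|_m\le\|f\|_{m+1}\le A\|f\|_m,\label{shift}\\
&\|f\|_m\le\frac{c\,2^{3m/2}}{s'-s}\max\{|f(s)|,|f(s')|\}&&(2^{m-2}\le s<s'\le2^{m+1}),\label{interp}\\
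&|f(s)-f(s')|\le2\Lambda\,2^{-3m/2}|s-s'|\,\|f\|_m&&(s,s'\in I_m).\label{lip}
\end{align}

The parameters are
\[
D=n^2,\quad\epsilon=n^{-20},\quad\mathcal E=500\log n,\quad\alpha=\sqrt{\tfrac12\log n},\quad p=\frac{2\alpha e^{-\alpha^2/2}}{\sqrt{2\pi}},\quad R^*=\Big\lceil\frac{\sqrt n}{p\log n}\Big\rceil .
\]
We take $R=\lceil\sqrt{n/\log n}\,\rceil$ in version (i) and $R=\lceil n^{2/5}\rceil$ in version (ii). Note that $R,R^*\le n$. Objects called \emph{fine}, marked with a star, occur only in version (ii).

For each $m$, the seed supplies a hash function $H_m:\mathcal L_m\to\{1,\dots,n^{30}\}$ with independent uniform values. It also supplies the start times and selection coins used below. All these are independent. The protocol begins in the first epoch with $2^m\ge2n$, and has five parts.

\smallskip
\noindent$\bullet$ \emph{Tokens.} A follower is a \emph{head} while it measures the leader. Each follower cuts the set of times in $I_m$ at which it is a head into consecutive \emph{blocks} of measure $\beta=2^m/(48n)$, discarding any remainder. Put $\rho=\beta^{-1/2}$. For a block $B$ of follower $i$, define $s_B$ by $G(s_B)=\beta^{-1}\int_BG$, and put
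\[
z_B=\beta^{-1}\int_B\mathrm dY_{0i}=f_\theta(s_B)+\rho\zeta_B .
\]
The blocks are deterministic, and the $\zeta_B$ are independent standard normal variables.

From its third block of the epoch on, the follower forms the line $F_B$ through $(s_B,z_B)$ and $(s_{B'},z_{B'})$, where $B'$ lies two blocks before $B$. Let $q_B\in\mathcal L_m$ be obtained by rounding the coordinates of $F_B$. Let $\hat s_B\in I_m$ be a multiple of $2^mn^{-3}$ nearest to $s_B$. The \emph{plain token} of $B$ consists of the owner and serial number of $B$, the time $\hat s_B$, and the hash value $H_m(q_B)$.

In version (ii) the follower also uses its plain estimate $f_{i,m-1}$, defined below, to compute
\[
Z_B=\frac{z_B-f_{i,m-1}(s_B)}\rho,\qquad z_B^*=f_{i,m-1}(s_B)+\frac{3\rho Z_B}{\alpha^2}.
\]
It \emph{selects} $B$ with probability $e^{(Z_B^2-\alpha^2)/2}1_{[|Z_B|\le\alpha]}$. A selected block has a \emph{fine token}. This is defined like the plain one, with $q_B$ replaced by the rounding $q_B^*$ of $F_B+z_B^*-z_B$.

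\smallskip
\noindent$\bullet$ \emph{Pulses.} A message is a token or a blank. We number the possible messages by integers $1\le w\le n^{36}$. Messages are sent in \emph{rounds} of length $\delta=2^{-m}$. For a round $[u,u+\delta]$, let $\psi_w$ be an $L^2$ unit vector in the span of
\[
\sin\big(\pi l(t-u)/\delta\big),\qquad 5w<l\le5w+5,
\]
that is orthogonal to $1,t,G,tG$, chosen by a fixed measurable rule. The $\psi_w$ are orthonormal, vanish at both ends of the round, and satisfy $\psi_w^2\le10/\delta$.

A follower sends $w$ by adding $\sqrt{\mathcal E}\psi_w$ to its position. If the arc $(j,i)$ between followers is present throughout the round, then $i$ decodes $w$ from $j$ when $w$ is the unique message with $\int\psi_w\,\mathrm dY_{ji}>\sqrt{\mathcal E}/2$.

\smallskip
\noindent$\bullet$ \emph{Bursts.} Divide the first half of $I_m$ into $R$ equal cells and, in version (ii), the second half into $R^*$ equal cells. Each cell contains one \emph{burst} of $n$ consecutive rounds, whose start time is uniform on the first half of the cell. The first $R$ bursts are plain and the others are fine. Thus a start time has density $4R/2^m$ or $4R^*/2^m$.

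In round 1, each head sends the plain or fine token, respectively, of its last completed block of the epoch. If that token does not exist, it sends a blank in a plain burst and nothing in a fine burst. It takes no further part in the burst.

Every other follower accepts the first message that it decodes, breaking ties by the sender's label. It repeats that message once, in the next round if there is one. A follower whose neighbor set changes during a burst accepts nothing and begins no transmission from then until the burst ends. Each follower stores the tokens that it originates or accepts, without repetitions.

\smallskip
\noindent$\bullet$ \emph{Anchors.} To read hash values, a follower needs a rough estimate of $f_\theta$ that recovers from past errors. Let $O_r$ be the hash value in the first plain token that follower $i$ stored in epoch $r$. A line $f$ \emph{passes} in epoch $r$ if $O_r$ exists and equals $H_r(q)$ for some $q\in\mathcal L_r$ with $\|q-f\|_r\le D$. Otherwise it \emph{fails}.

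At the end of epoch $m$, let $\lambda(f)$ be the largest $\ell\in\{0,\dots,\lfloor m/2\rfloor\}$ such that $f$ fails in at least half of the last $\ell$ epochs. The \emph{anchor} $\bar f_{i,m}$ minimizes $\lambda$ over $\{\|f\|_m\le A^{2m}\}$. The value $\lambda(f)$ depends on $f$ only through the lattice lines within distance $D$ of it in these epochs. Hence the minimizer can be taken from a fixed finite list.

\smallskip
\noindent$\bullet$ \emph{Estimates and motion.} The follower replaces the hash value in each token of epoch $m$ by a line $q\in\mathcal L_m$ that has this value and is nearest to $\bar f_{i,m}$. From its plain tokens it forms a point $(\bar s,\bar z)$, where $G(\bar s)$ is the average of $G(\hat s_B)$ and $\bar z$ is the average of $q(\hat s_B)$. If it has no such token, it uses $(2^m,0)$.

It then takes the line through the points of epochs $m-2$ and $m$, and truncates each coordinate to within $4D$ of the corresponding coordinate of $\bar f_{i,m}$. The result is the \emph{plain estimate} $f_{i,m}$. The \emph{fine estimate} $f_{i,m}^*$ is obtained in the same way from the fine tokens.

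Put $\hat f_{i,m}=f_{i,m}$ in version (i) and $\hat f_{i,m}=f^*_{i,m}$ in version (ii). Before the protocol begins, $x_i$ and all estimates equal the constant $x_i(0)$. For $t\in I_m$ the state is
\begin{equation}
x_i(t)=(2-2^{-m}t)\hat f_{i,m-2}(t)+(2^{-m}t-1)\hat f_{i,m-1}(t)+\phi_i(t),\label{motion}
\end{equation}
where $\phi_i$ is the pulse being sent, if any. This path is continuous, and its piecewise continuous derivative is the input $u_i$. Decisions are taken only at the boundaries of rounds and epochs, so (W) holds.

\smallskip
We turn to the analysis. In a given epoch, let $\mathcal B_i$ be the set of blocks whose plain tokens $i$ would store if all decoding were correct. Define $\mathcal B_i^*$ likewise for fine tokens, supposing in addition that every eligible block is selected. These sets depend only on $\sigma$ and the start times. In a tree, a follower can receive only the token of the head of its own branch at the start of the burst. So under correct decoding, $i$ stores the fine tokens of exactly the selected members of $\mathcal B_i^*$.

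Call an epoch \emph{regular} if the following hold.\\
(R1)\quad $|\int\psi_w\,\mathrm dW_{ji}|<\sqrt{\mathcal E}/2$ for all rounds, all messages $w$ and all followers $i,j$.\\
(R2)\quad $|\zeta_B|\le n^{1/4}$ for all blocks.\\
(R3)\quad $|\mathcal B_i|\ge R/2$ and, in version (ii), $|\mathcal B_i^*|\ge R^*/2$, for all $i$.\\
Regularity depends only on the noise increments and start times of that epoch. The first two terms of (\ref{motion}) are orthogonal to every $\psi_w$, so (R1) makes all decoding correct.

\smallskip
\noindent\textbf{Lemma 2.}\quad{\itshape For large $m$, epoch $m$ is regular with probability at least $1-\epsilon$. In a regular epoch every plain token satisfies
\begin{equation}
\|q_B-f_\theta\|_m\le D,\qquad\big|(q_B-f_\theta)(\hat s_B)-(z_B-f_\theta(s_B))\big|\le2^{-m/2},\label{token}
\end{equation}
and every fine token satisfies the same bounds with $q_B^*$ and $z_B^*$.}

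\smallskip
\noindent\textbf{Proof.} Given the start times, (R1) concerns at most $2n^{40}$ standard normal variables. It fails with conditional probability at most $4n^{40}e^{-\mathcal E/8}\le\epsilon/3$. There are at most $48n^2$ blocks, so (R2) fails with probability at most $\epsilon/3$.

For (R3), fix $i$. If a plain burst starts at $\tau$, contains no switch and is decoded correctly, then $i$ obtains the message of a head $h(\tau)$ determined by the current digraph. Call $\tau$ \emph{good} if the burst contains no switch and $h(\tau)$ has completed three blocks. The second requirement excludes a set of measure at most $3n\beta=2^m/16$. By (A2), the first excludes a set of measure $o(2^m)$. The expected number of good start times is therefore at least $(\frac34-o(1))R$.

Let $w_B$ be the expected number of good start times that deliver $B$ to $i$. The times at which the owner of $B$ is a head and $B$ is its last completed block have measure at most $\beta$. Hence $w_B\le4R\beta/2^m\le\frac1{12}$. The number $X$ of distinct blocks delivered from good start times satisfies
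\[
EX\ge\sum_B(1-e^{-w_B})\ge\frac{23}{24}\sum_Bw_B\ge\frac{2R}3
\]
for large $m$. Changing one of the $R$ independent start times changes $X$ by at most one. The bounded differences inequality \cite{Mc}, $P(X\le EX-u)\le e^{-2u^2/R}$, gives $P(|\mathcal B_i|<R/2)\le e^{-R/18}$. The same argument applies with $R^*$. So (R3) fails with probability at most $\epsilon/3$.

Finally, $s_B-s_{B'}\ge\beta$, so (\ref{interp}) and (R2) give $\|F_B-f_\theta\|_m\le cn^{7/4}$. For a selected block, $2^{m/2}|z_B^*-z_B|\le\sqrt{48n}\,\alpha\le n$. Rounding moves a line by at most $\frac12$ in $\|\cdot\|_m$. This proves the first bound in (\ref{token}). Since $F_B(s_B)=z_B$, (\ref{lip}) bounds the second quantity by $(\frac12+2\Lambda Dn^{-3})2^{-m/2}\le2^{-m/2}$, and likewise for fine tokens. $\Box$

\smallskip
\noindent\textbf{Lemma 3.}\quad{\itshape For large $m$ and every follower $i$,
\[
P\big(\|\bar f_{i,m}-f_\theta\|_m>4D\big)\le c\sqrt\epsilon,\qquad E\|\bar f_{i,m}-f_\theta\|_m^4\le cD^4 .
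\]}

\noindent\textbf{Proof.} Write $\bar f=\bar f_{i,m}$ and $L=\lfloor m/2\rfloor$. For large $m$, Lemma 2 applies to the last $L$ epochs, and $\|f_\theta\|_m\le A^{2m}$ by (\ref{shift}). In particular $\lambda(\bar f)\le\lambda(f_\theta)$.

Let $\nu$ be the largest $\ell\in\{0,\dots,L\}$ such that $\|\bar f-f_\theta\|_r>4D$ in each of the last $\ell$ epochs $r$. Then
\begin{equation}
\|\bar f-f_\theta\|_m\le4DA^{5\nu}.\label{radius}
\end{equation}
For $\nu<L$ this follows from (\ref{shift}). For $\nu=L$ it follows from $\|\bar f-f_\theta\|_m\le2A^{2m}$.

Suppose that $\nu=\ell\ge1$. Then either $\lambda(f_\theta)\ge\ell$, or $\bar f$ passes in more than half of the last $\ell$ epochs. The line $f_\theta$ passes in every regular epoch, and regularity is independent across epochs. So the first alternative has probability at most $\sum_{l\ge\ell}2^l\epsilon^{l/2}$.

For the second, cover the ball of radius $4DA^{5\ell}$ about $f_\theta$ by a deterministic net of mesh $DA^{-\ell}$ in $\|\cdot\|_m$, with at most $81A^{12\ell}$ points. In a regular epoch $r$ we have $O_r=H_r(q_r)$, where $\|q_r-f_\theta\|_r\le D$ and $q_r$ is determined by the noise increments and start times of that epoch. Call epoch $r$ \emph{misleading} for a net point $f'$ if it is irregular, or if $H_r(q)=H_r(q_r)$ for some $q\in\mathcal L_r\setminus\{q_r\}$ with $\|q-f'\|_r\le2D$. For fixed $f'$ these events are independent, and each has probability at most $\epsilon+(4D+1)^2n^{-30}\le2\epsilon$.

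By (\ref{radius}) and (\ref{shift}), some net point $f'$ is within $D$ of $\bar f$ in each of the last $\ell$ epochs. Suppose that $\bar f$ passes in one of them, say $r$, through the lattice line $q$. Then $\|q-f'\|_r\le2D$ and $\|q-f_\theta\|_r>3D$, so epoch $r$ is misleading for $f'$. Consequently
\[
P(\nu=\ell)\le\sum_{l\ge\ell}(2\sqrt\epsilon)^l+81A^{12\ell}(2\sqrt{2\epsilon})^\ell\le(c\sqrt\epsilon)^\ell .
\]
Both claims follow from (\ref{radius}), since $cA^{20}\sqrt\epsilon\le\frac12$ for $n\ge n_0(\Lambda)$. $\Box$

\smallskip
\noindent\textbf{Theorem 2.}\quad{\itshape Let $n\ge2$, let (A1)--(A3) hold, and let the followers share a random seed. There is $c=c(\Lambda)$ such that, for every $\theta$ and all initial states of the followers:

(i) version (i), which does not depend on $\mathcal H$, $\sigma$ or the dwell time, has $K(\theta)\le c\sqrt{n\log n}$;

(ii) if (A4) also holds, version (ii) has $K(\theta)\le c\sqrt n$.}

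\smallskip
\noindent\textbf{Proof.} Throughout, $m$ is large. Call epoch $m$ \emph{successful} if it is regular, all anchors are within $4D$ of $f_\theta$, and $H_m$ is injective on the lattice lines within $9D$ of $f_\theta$. By Lemmas 2 and 3, this fails with probability at most
\[
\epsilon+cn\sqrt\epsilon+(18D+1)^4n^{-30}\le cn^{-9}.
\]
In a successful epoch the true line of a token is within $5D$ of the anchor. The recovered line is thus within $9D$ of $f_\theta$, and so equals the true line. Moreover, the truncation of an estimate cannot increase its distance from $f_\theta$.

Events of probability at most $cn^{-9}$ are harmless. Indeed, every estimate is within $4D$ of its anchor. By Lemma 3 and the Cauchy--Schwarz inequality, such an event contributes at most
\begin{equation}
cD^2n^{-9/2}\le c\label{bad}
\end{equation}
to $E\|f_{i,m}-f_\theta\|_m^2$ and to $E\|f^*_{i,m}-f_\theta\|_m^2$.

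\smallskip
\emph{Step 1: plain estimates.} Let $e_{i,m}$ be $\sqrt{48n}$ times the average of $\zeta_B$ over $\mathcal B_i$ if (R3) holds, and $0$ otherwise. Given the start times, it is centered Gaussian with variance at most $96n/R$. Note that $f_\theta(\bar s)$ is the average of $f_\theta(\hat s_B)$. If epochs $m-2$ and $m$ are successful, then (\ref{token}) and (\ref{interp}) give
\begin{equation}
\|f_{i,m}-f_\theta\|_m\le c\,(1+|e_{i,m-2}|+|e_{i,m}|).\label{plain}
\end{equation}
Together with (\ref{bad}), this yields
\begin{equation}
E\|f_{i,m}-f_\theta\|_m^2\le cn/R .\label{plainmse}
\end{equation}

\emph{Step 2: fine estimates.} In version (ii), let $\mathcal A_m$ be the event that $\|f_{j,m-1}-f_\theta\|_m\le n^{2/5}$ for all $j$. Here $n/R\le n^{3/5}$, so (\ref{plain}), (\ref{shift}) and the Gaussian tail bound give $P(\mathcal A_m^c)\le cn^{-9}$.

Condition on everything before epoch $m$ and on the start times of epoch $m$, and suppose that $\mathcal A_m$ holds. The pairs consisting of $Z_B$ and its selection indicator are then independent. For a block of follower $j$ we have $Z_B\sim N(\mu_B,1)$, where
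\[
\mu_B=(f_\theta-f_{j,m-1})(s_B)/\rho,\qquad|\mu_B|\le n^{-1/10}.
\]
Multiplying the normal density by the selection probability gives
\[
P(B\hbox{ is selected},\ Z_B\in\mathrm dz)=\frac p{2\alpha}\,e^{\mu_Bz-\mu_B^2/2}\,\mathrm dz,\qquad|z|\le\alpha .
\]
Thus $B$ is selected with probability between $p/2$ and $2p$. Given selection, the mean of $Z_B$ is
\[
\alpha\coth(\alpha\mu_B)-\frac1{\mu_B}=\frac{\alpha^2\mu_B}3+O(\alpha^4|\mu_B|^3),
\]
interpreted as $0$ when $\mu_B=0$. Hence, given all selection indicators, the variables
\[
\zeta_B^*:=\frac{z_B^*-f_\theta(s_B)}\rho=\frac{3Z_B}{\alpha^2}-\mu_B
\]
of the selected blocks are independent, with means $O(\alpha^2n^{-3/10})$ and variances at most $9/\alpha^2$.

Under (R3), the number of selected blocks in $\mathcal B_i^*$ has mean at least $pR^*/4\ge\sqrt n/(4\log n)$. By the Chernoff bound it is at least $\sqrt n/(8\log n)$, except with probability at most $\epsilon$. Let $e^*_{i,m}$ be $\sqrt{48n}$ times the average of $\zeta_B^*$ over these blocks when $\mathcal A_m$ holds and there are this many, and $0$ otherwise. Then
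\[
E(e^*_{i,m})^2\le48n\Big(\frac9{\alpha^2}\cdot\frac{8\log n}{\sqrt n}+c\alpha^4n^{-3/5}\Big)\le c\sqrt n .
\]
The starred form of (\ref{plain}) holds outside an event of probability at most $cn^{-9}$. By (\ref{bad}),
\begin{equation}
E\|f^*_{i,m}-f_\theta\|_m^2\le c\sqrt n .\label{finemse}
\end{equation}

\emph{Step 3: pulses.} Fix $i$ and $t\in I_m$. Only the burst of the cell containing $t$ matters, and only if its start time $\tau$ lies in $[t-n\delta,t]$. Let $d(\tau)$ be the round in which $i$ would transmit in a correctly decoded plain burst starting at $\tau$. Put $d(\tau)=\infty$ if it would not transmit.

By (A2), the interval $[t-n\delta,t+n\delta]$ contains at most one switching instant $t_*$. If there is none, $d$ is constant. Otherwise $d$ is constant for $\tau\ge t_*$. For $\tau<t_*$, $d(\tau)$ is the least length of a path $0\to i_1\to\dots\to i_d=i$ in the old digraph such that $\tau+(l-1)\delta<t_*$ for every $i_l$ whose neighbor set changes at $t_*$. So $d$ is nondecreasing on this range.

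Suppose that $\tau<\tau'$ lie in the same range and both make $i$ transmit at time $t$. Then
\[
\tau'+(d(\tau')-1)\delta\le t\le\tau+d(\tau)\delta,
\]
whence $\tau'-\tau\le\delta$. Under (R1), therefore, $i$ transmits at time $t$ only if $\tau$ lies in a deterministic set of measure at most $2\delta$. Given the start times, (R1) fails with probability at most $\epsilon$. For $t$ in a plain cell we obtain
\begin{equation}
tE\phi_i^2(t)\le2^{m+1}\cdot\frac{10\mathcal E}\delta\cdot\frac{4R}{2^m}\,(2\delta+n\delta\epsilon)\le cR\log n .\label{p1}
\end{equation}

In a fine cell, under (R1), transmission also requires the selection of a block determined by $\tau$. The event $\mathcal A_m$ is independent of the start times of epoch $m$. Given those times, the selection thus has probability at most $2p+P(\mathcal A_m^c)\le3p$. Hence
\begin{equation}
tE\phi_i^2(t)\le cR^*(p+n\epsilon)\log n\le c\sqrt n .\label{p2}
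\end{equation}

It remains to insert these bounds into (\ref{motion}), using (\ref{shift}). In version (i), (\ref{plainmse}) and (\ref{p1}) give $K\le c(n/R+R\log n)\le c\sqrt{n\log n}$. In version (ii), (\ref{finemse}), (\ref{p1}) and (\ref{p2}) give $K\le c(\sqrt n+n^{2/5}\log n)\le c\sqrt n$. $\Box$

\smallskip
A protocol designed for a given switching signal has (A4) at its disposal. The two theorems therefore combine as follows.

\smallskip
\noindent\textbf{Corollary 1.}\quad{\itshape Let $n\ge3$ and let (A3) hold. Then
\[
\tfrac12\sqrt{n-1}\ \le\ \sup_{\mathcal H,\sigma}\ \inf_{\rm protocols}\ \sup_\theta K(\theta)\ \le\ c(\Lambda)\sqrt n .
\]
The outer supremum is over topologies satisfying (A1) and (A2). The protocols may use a shared seed and may depend on $\mathcal H$ and $\sigma$. Both bounds remain true if the followers' subgraph is required to be always balanced.}

\smallskip
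\noindent\textbf{Remark 5.}\quad{\itshape In this setting, balance does not affect the worst-case order of the error. The protocols serve to show that Theorem 1 has the right order. Their pulses are rare but tall, and we claim neither bounded inputs nor almost sure convergence.}

\bigskip
\noindent{\Large\textbf{4. Numerical example}}
\smallskip

We check by an exact computation that the growth in Theorem 1 is caused by switching. Take $g\equiv1$ and $a_0\equiv0$, and hold any one of the digraphs (\ref{graphs}) fixed. From time $1$ on, let each follower $i$ apply the classical least-squares filter to its parent $j$ in a shortest-path tree:
\[
\mathrm dx_i=v_i\,\mathrm dt+\frac4t(\mathrm dY_{ji}-x_i\,\mathrm dt),\qquad\mathrm dv_i=\frac6{t^2}(\mathrm dY_{ji}-x_i\,\mathrm dt).
\]
Along a path from the leader, let $\varepsilon_d=\big(t^{1/2}(x_i-x_0),\,t^{3/2}(v_i-v_0)\big)^T$ for the follower $i$ at depth $d$, and let $\varepsilon_0=0$. In the time $u=\log t$,
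\[
\mathrm d\varepsilon_d=(F\varepsilon_d+be_1^T\varepsilon_{d-1})\,\mathrm du+b\,\mathrm d\widetilde W_d,\qquad
F=\begin{pmatrix}-7/2&1\\-6&3/2\end{pmatrix},\quad b=\begin{pmatrix}4\\6\end{pmatrix},
\]
where $e_1=(1,0)^T$ and the $\widetilde W_d$ are independent standard Brownian motions. The eigenvalues of $F$ are $-1/2$ and $-3/2$. The matrix $P=\left(\begin{smallmatrix}4&6\\6&12\end{smallmatrix}\right)$ satisfies $FP+PF^T=-bb^T$ and $Pe_1=b$. Hence $E\varepsilon_d\varepsilon_l^T\to C_{dl}P$, where
\[
C_{dl}=C_{d-1,l}+C_{d,l-1}+1_{[d=l]},\qquad C_{0l}=C_{d0}=0 .
\]
This gives $C_{11}=1$, $C_{22}=3$ and $C_{33}=9$. So $tE|x_i-x_0|^2$ tends to $4$, $12$ and $36$ at depths $1$, $2$ and $3$.

Each digraph of the family thus allows $K\le36$, whatever the value of $n$. Under the switching signal (\ref{signal}), for almost every $\theta$, every protocol has $K>36$ once $n\ge5186$, and $K\ge500$ when $n=10^6+1$.

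\bigskip
\noindent{\Large\textbf{5. Conclusion}}
\smallskip

Switching can force an error constant of at least $\frac12\sqrt{n-1}$ on every protocol, even when the followers' graph is balanced, the leader is at most three arcs away, and switches become ever rarer. Under (A1)--(A4), with a shared seed, this order is attained on balanced and unbalanced digraphs alike. Without (A4), our bounds differ by a factor of order $\sqrt{\log n}$. We do not know whether this factor is necessary, or whether the order $\sqrt n$ can be reached without a shared seed or with bounded inputs.

\end{document}
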